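# The Cost of Few Measurement Periods for Change Detection in On-Off Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—An agent that monitors an on-off Markov channel for a change in its rates typically switches between two measurement periods. We determine how much further periods can gain. The rates before and after the change are positive and known, the mean time to false alarm is at least $\gamma$, and the mean number of measurements up to a false alarm is at most $f$ times that mean time. For fixed rates and $f$, the least worst-case delay of any agent with at most $k\ge2$ distinct periods is**
$$d(0)\log\gamma+\big(d(1/f)-d(0)\big)\Big(\tfrac1r\log^{(k)}\gamma+\log^{(k+1)}\gamma\Big)+O(1),$$
**uniformly in $k$. Here $\log^{(k)}$ is the $k$-fold iterated logarithm, $d(\tau)$ is the time per unit of information at period $\tau$, and $r\in\{1,2\}$ is determined by the rates. The lower bound allows arbitrary memory, randomization and stopping rules. In particular, a tuned CUSUM-threshold policy is optimal among two-period agents up to an additive constant, but its gap to the unrestricted optimum is unbounded. A bounded gap takes $\log^*\gamma+O(1)$ periods.**

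***Index Terms*—Change point detection, on-off models, variable sampling intervals, higher-order asymptotics, dynamic spectrum access.**

## I. Introduction

A dynamic spectrum access system relies on a model of channel occupancy, and it must notice when that model stops being valid. Each look at the channel has a cost. It is therefore natural to measure slowly in quiet times and quickly when a change is suspected.

Lindståhl, Proutiere and Johnsson [1] formalized this problem for on-off channels. They identified a *characteristic delay* $d(0)$: to first order, even an agent that sees the whole trajectory needs time $d(0)\log\gamma$ to detect a change. They also proposed two kinds of measurement policy. A static policy picks the next period from the last observed state, and a CUSUM-threshold policy picks it from the cumulative sum statistic. Both use two periods. Their distance from the best possible agent was left undetermined.

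In this paper, we show that the number of periods sets that distance. Every positive period loses part of the information in a Markov trajectory, so a long confirmation phase calls for a very short period. Such a period is affordable only after much evidence has been collected, and that evidence must come from longer and less efficient periods. The same conflict then repeats on a logarithmically smaller scale.

Our contributions, for known positive rates and a fixed measurement budget, are the following. (1) We prove a lower bound on the delay of every agent with at most $k$ periods, with two explicit terms beyond $d(0)\log\gamma$ when $k\geq2$. (2) We construct policies that meet the bound up to an additive constant independent of $k$ and $\gamma$. For $k=2$ they are CUSUM-threshold policies. (3) We establish the two properties of on-off models that fix the coefficients: the exact order of the information lost between measurements, and the strict monotonicity of $d(\tau)$.

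## II. Related work

The worst-case delay criteria are due to Lorden [2] and Pollak [3]. Lai [4] proved first-order bounds for dependent data, and Fuh [5] studied second-order asymptotics for hidden Markov models. In these works the observation times are fixed.

Sampling under a budget has been studied for Brownian motion by Assaf and Ritov [6], and for independent data by Banerjee and Veeravalli [7] and Lindståhl et al. [8]. For control charts with variable sampling intervals and independent samples, a classical conclusion is that only the shortest and longest permitted intervals need be used [9], [10]. In our Markov setting, no fixed number of intervals comes within a constant of the optimum.

The closest work is [1], whose bounds are accurate to $o(\log\gamma)$. For CUSUM-threshold policies, it estimates the frequency by a fluid approximation and the delay by simulation. Its bracketing of that delay presumes that $d$ is increasing, which we prove. We know of no earlier lower bound on the delay in terms of the number of periods.

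Two ideas are borrowed. Averaging over a uniform change time to obtain the Shiryaev–Roberts statistic is standard [3], [11]. Stages of rapidly growing cost appear in the sparse detection scheme of Chandar and Tchamkerten [12], and they lead to iterated logarithms in selection with few adaptive rounds [13]. Those two works concern independent samples and do not restrict the set of periods.

## III. Preliminaries

*Problem formulation:* The channel is a continuous-time Markov chain on $\{0,1\}$. It leaves state $x$ at rate $\lambda_x^\infty$ before an unknown time $\nu$, and at rate $\lambda_x^0$ afterwards. The four rates are positive and known, and the two pairs differ. The law is $\mathbb P_\nu$, with $\nu=\infty$ meaning no change.

An agent knows the state $X_0$ at $t_0=0$ and observes the state $X_n$ at time $t_n=t_{n-1}+\tau_n$. Let $\mathcal F_n$ be generated by $X_0,\dots,X_n$ and an independent random seed. The period $\tau_{n+1}>0$ is $\mathcal F_n$-measurable, and $t_n\to\infty$ almost surely. The alarm is raised at $t_N$, where $N$ is a stopping time. With $n_\nu=\max\{n:t_n\le\nu\}$, the delay is
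$$\overline{\mathbb E}[t_N]=\sup_{\nu\ge0}\operatorname{ess\,sup}\mathbb E_\nu[(t_N-\nu)^+\mid\mathcal F_{n_\nu}].$$
The agent is *$(\gamma,f)$-admissible* if
$$\gamma\le\mathbb E_\infty[t_N]<\infty,\qquad \mathbb E_\infty[N]\le f\,\mathbb E_\infty[t_N].\tag{1}$$

In [1], frequency is defined along a schedule that is never stopped, and is then approximated by $\mathbb E_\infty[N]/\mathbb E_\infty[t_N]$. We take this ratio as the definition. Otherwise a general agent could evade the budget by measuring densely until its alarm and sparsely afterwards.

A *$k$-period agent* has all its periods in a deterministic set of at most $k$ numbers, which may depend on $\gamma$, $f$ and the rates. The value $k=\infty$ means no restriction. Let $\mathcal D_k(\gamma,f)$ be the infimum of the delay over admissible $k$-period agents.

Throughout, $c$ and $C$ are positive constants that depend only on the rates and $f$, and they may change from line to line.

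*Properties of on-off models:* For either pair of rates, put $\Lambda=\lambda_0+\lambda_1$ and $\pi_{1-x}=\lambda_x/\Lambda$. The switching probabilities are $p_{x,1-x}(\tau)=\pi_{1-x}(1-e^{-\Lambda\tau})$. Define
$$I_x(\tau)=\sum_yp^0_{xy}(\tau)\log\frac{p^0_{xy}(\tau)}{p^\infty_{xy}(\tau)},\qquad I(\tau)=\sum_x\pi_x^0I_x(\tau),\qquad d(\tau)=\frac{\tau}{I(\tau)}.$$
Continuous observation yields information at the rates
$$J_x=\lambda_x^0\log\frac{\lambda_x^0}{\lambda_x^\infty}+\lambda_x^\infty-\lambda_x^0,\qquad J=\sum_x\pi_x^0J_x=\frac1{d(0)}.$$
The divergence between the two laws of a trajectory of length $\tau$ started at $x$ is $\int_0^\tau\sum_yp^0_{xy}(s)J_y\,ds$. Seeing only its endpoint therefore loses
$$\ell_x(\tau)=J\tau+(1-e^{-\Lambda^0\tau})\frac{J_x-J}{\Lambda^0}-I_x(\tau).\tag{2}$$
The size of this loss depends on whether the change preserves the product of the rates. Set
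$$r=\begin{cases}1&\text{if }\lambda_0^0\lambda_1^0\ne\lambda_0^\infty\lambda_1^\infty,\\2&\text{otherwise.}\end{cases}$$

**Proposition 1.** *For both states and all $\tau>0$,*
$$c\,\tau\min\{\tau,1\}^r\le\ell_x(\tau)\le C\,\tau\min\{\tau,1\}^r.$$

Data processing compares $d(\tau)$ only with $d$ at integer multiples of $\tau$. For on-off models, more is true.

**Proposition 2.** *For all $\tau>0$, $d'(\tau)>0$.*

All proofs are in Appendix A.

## IV. Fundamental Limits

Let $\log^{(0)}\gamma=\gamma$ and $\log^{(j+1)}\gamma=\max\{1,\log(\log^{(j)}\gamma)\}$. Let $\log^*\gamma$ be the least $j$ with $\log^{(j)}\gamma=1$. Define $\Delta=d(1/f)-d(0)>0$ and
$$\Phi_k(\gamma)=\begin{cases}\log\gamma,&k=1,\\ r^{-1}\log^{(k)}\gamma+\log^{(k+1)}\gamma,&2\le k<\infty,\\0,&k=\infty.\end{cases}$$

**Proposition 3.** *For all $\gamma\ge e$ and $1\le k\le\infty$, every $(\gamma,f)$-admissible $k$-period agent satisfies*
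$$\overline{\mathbb E}[t_N]\ge d(0)\log\gamma+\Delta\,\Phi_k(\gamma)-C.$$
*The same bound holds for Pollak's smaller criterion $\sup_\nu\mathbb E_\nu[t_N-\nu\mid t_N>\nu]$.*

To see where the terms come from, consider two periods $\theta_1>\theta_2$. By Proposition 1, confirming a change with period $\theta_2$ wastes time of order $\theta_2^r\log\gamma$. This suggests $\theta_2\approx(\log\gamma)^{-1/r}$.

The longer period leaves a spare budget $\epsilon=f-1/\theta_1$. The short one becomes affordable once the log-likelihood ratio reaches about $\log(1/(\epsilon\theta_2))$. Until then, each unit of evidence takes extra time $d(\theta_1)-d(0)$, which exceeds $\Delta$ by an amount of order $\epsilon$. The best balance is $\epsilon\approx1/\log\log\gamma$, and it gives $\Delta\Phi_2(\gamma)$.

The proof has to impose this structure on an arbitrary agent. It must also keep every error bounded, since an error of order $\log\log\gamma$ would hide the result.

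## V. Policies that Meet the Limits

### A. CUSUM-ladder policies

Define the likelihood ratios and the CUSUM statistic by
$$L_{n+1}=\frac{p^0_{X_nX_{n+1}}(\tau_{n+1})}{p^\infty_{X_nX_{n+1}}(\tau_{n+1})},\qquad S_0=0,\qquad S_{n+1}=(S_n+\log L_{n+1})^+.$$
The ratios $p^0_{xy}(\tau)/p^\infty_{xy}(\tau)$ have positive finite limits at $0$ and $\infty$. Hence they all lie in $[1/M,M]$ for some constant $M$.

A *ladder* has thresholds $0=s_1<\dots<s_{k+1}=b$ and periods $\theta_1>\dots>\theta_k$. It uses $\tau_{n+1}=\theta_j$ when $s_j\le S_n<s_{j+1}$, and it stops when $S_n\ge b$. We always take $b=\log\gamma+\log^+(M^2f)$. For $k=1$, we take $\theta_1=1/f$. For $k=2$, the ladder is the CUSUM-threshold policy of [1].

For finite $k$, write
$$z=\log^{(k)}\gamma,\qquad z_j=\log^{(k+1-j)}\gamma\quad(1\le j\le k+1).\tag{3}$$
If $z>1$, then $z_1=z$, $z_{j+1}=e^{z_j}$ and $z_{k+1}=\gamma$. For $k\ge2$ and $z$ above a sufficiently large constant $z_*$, choose
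$$\begin{aligned}
\theta_1&=(f-2C_1/z)^{-1},\\
\theta_2&=e^{-z/r},& s_2&=z/r+\log z,\\
\theta_j&=z_j^{-2},& s_j&=3z_{j-1}\qquad(3\le j\le k),
\end{aligned}\tag{4}$$
where $C_1$ is the constant in (17). If $z<z_*$, we use fewer periods.

**Proposition 4.** *For all $\gamma\ge e$ and $1\le k\le\infty$, some $(\gamma,f)$-admissible ladder with at most $k$ periods satisfies*
$$\overline{\mathbb E}[t_N]\le d(0)\log\gamma+\Delta\,\Phi_k(\gamma)+C.$$

### B. The optimal delay

**Theorem 1.** *Fix two distinct pairs of positive rates and $f>0$. There is a constant $C$ such that, for all $\gamma\ge e$ and $1\le k\le\infty$,*
$$\big|\mathcal D_k(\gamma,f)-d(0)\log\gamma-\Delta\,\Phi_k(\gamma)\big|\le C.$$
*For each sufficiently large fixed $K$, the least $k$ with $\mathcal D_k(\gamma,f)\le\mathcal D_\infty(\gamma,f)+K$ is $\log^*\gamma+O(1)$.*

It was suggested in [1] that an optimal agent would use both the last state and the CUSUM statistic. Theorem 1 shows that, with two periods, even the full history gains only a bounded amount over a tuned CUSUM-threshold policy. A third period gains $(\Delta/r+o(1))\log\log\gamma$.

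## VI. Numerical Values

The table evaluates the coefficients for the two synthetic scenarios of [1], at $f=1$.

| Scenario | $(\lambda_0^\infty,\lambda_1^\infty)$ | $(\lambda_0^0,\lambda_1^0)$ | $r$ | $d(0)$ | $d(1/f)$ | $\Delta$ |
|---|---|---|---|---|---|---|
| Rate change | $(0.2,1)$ | $(0.6,3)$ | 1 | 2.3 | 36.6 | 34.3 |
| Add user | $(1,1)$ | $(2,1)$ | 1 | 7.8 | 21.8 | 14.0 |

In both cases the coefficient of the correction exceeds that of the leading term. A change that swaps two unequal rates has $r=2$. We have not computed the constant $C$, so these values describe growth in $\gamma$ and do not predict the delay at a particular $\gamma$.

## VII. Conclusion

For on-off models with known positive rates and a fixed pre-change budget, we have determined the optimal delay up to an additive constant for every number of measurement periods. Each further period replaces the order of the excess delay by its logarithm. Our model places no floor on the period and no limit on the number of measurements after the change. Adding such limits, and treating chains with more states, are natural next steps.

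## Appendix A: Proofs

### A. Properties of on-off models

*Proof of Proposition 1.* By the chain rule, $\ell_x(\tau)=\sum_yp^0_{xy}(\tau)K_{xy}(\tau)$. Here $K_{xy}$ is the divergence between the two laws of the *bridge*, that is, the trajectory conditioned on its endpoints $x,y$.

Put $\kappa=\lambda_0\lambda_1$ and $\delta=\lambda_0-\lambda_1$. A bridge with $n$ jumps and total time $s$ in state 1 has density proportional to $\kappa^{\lfloor n/2\rfloor}e^{\delta s}$. Since $(\kappa,\delta)$ determines the rates, the two bridge laws differ, and $\ell_x(\tau)>0$. By (2), $\ell_x$ is continuous and $\ell_x(\tau)/\tau\to J>0$ as $\tau\to\infty$. It remains to treat $\tau\to0$.

Suppose $r=1$. A bridge from $x$ to $x$ contains a jump with probability
$$1-e^{-\lambda_x\tau}/p_{xx}(\tau)=\kappa\tau^2/2+O(\tau^3).$$
Since $\kappa^0\ne\kappa^\infty$, data processing gives $K_{xx}\ge c\tau^2$. The upper bound follows from (2) and $I_x(\tau)=J_x\tau+O(\tau^2)$.

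Suppose $r=2$. The bridge laws are then exponential tilts of each other by $(\delta^0-\delta^\infty)s$, with $\delta^0\ne\delta^\infty$. For $\tau\le1$, all intermediate tilts have density ratios bounded above and below. Taylor's formula for the cumulant generating function shows that $K_{xy}$ is within constant factors of the variance of $s$.

For $y\ne x$, the bridge has a single, asymptotically uniform jump with probability tending to one. The variance is then $(1+o(1))\tau^2/12$, and its weight is $p_{xy}^0(\tau)\sim\lambda^0_x\tau$. For $y=x$, the variance is $O(\tau^4)$. Thus $\ell_x(\tau)$ has order $\tau^3$. ∎

*Proof of Proposition 2.* Since $d'=(I-\tau I')/I^2$, we must show that $F=I-\tau I'$ is positive. Put
$$\alpha=\pi_1^0,\quad v=\Lambda^0\tau,\quad\varphi=\alpha(1-\alpha)(1-e^{-v}),\qquad\beta=\pi_1^\infty,\quad w=\Lambda^\infty\tau,$$
$$P_0=1-\beta+\beta e^{-w},\qquad P_1=\beta+(1-\beta)e^{-w},\qquad\omega=\frac{(1-P_0)(1-P_1)}{P_0P_1}.$$
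Up to a function of $(\alpha,v)$, $I$ equals $-(1-\alpha)\log P_0-\alpha\log P_1-\varphi\log\omega$. As $\tau\partial_\tau=v\partial_v+w\partial_w$,
$$F=F_0(\alpha,v)+(1-\alpha)G_0+\alpha G_1+\varphi\,w\partial_w\log\omega-\psi\log\omega,\tag{5}$$
where, with $h=w/(e^w-1)$,
$$G_x=-(1-w\partial_w)\log P_x=-\log P_x-h\,\frac{1-P_x}{P_x},$$
$$\psi=(1-v\partial_v)\varphi=\sum_{n\ge2}\frac{\varphi^n}{n(n-1)[\alpha(1-\alpha)]^{n-1}}.$$

We record three facts.

- $\log P_x$ is strictly convex in $w$ and vanishes at $w=0$. Hence $\partial_wG_x>0$ and $G_x>0$.
- $\partial_w\omega>0$, and $0<\psi<\varphi$ when $\varphi>0$.
- $\psi$ is convex in $(\alpha,\varphi)$ on the convex set $\Omega=\{0<\alpha<1,\ 0\le\varphi<\alpha(1-\alpha)\}$. Indeed, $\varphi^n/s^{n-1}$ is jointly convex and nonincreasing in $s$, and $\alpha(1-\alpha)$ is concave.

*Step 1: a minimum exists.* Fix $(\alpha,v)$ and vary $(\beta,w)$. Rearranging (5),
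$$\begin{aligned}F-F_0={}&(1-\alpha-\varphi)G_0+(\alpha-\varphi)G_1+2\varphi h\\&-(\varphi-\psi)\log(P_0P_1)-\psi\log\big[\beta(1-\beta)(1-e^{-w})^2\big].\end{aligned}$$
Every term is nonnegative, and the last diverges as $\beta\to0$, $\beta\to1$ or $w\to0$. Also, $F$ extends continuously to $w=\infty$. There $I$ is a constant plus the mutual information of consecutive post-change samples, which decreases in $v$. Hence $F=I-v\partial_vI>0$ at $w=\infty$.

At $(\beta,w)=(\alpha,v)$, both $F$ and its gradient in $(\beta,w)$ vanish, because $I$ and its gradient vanish at equal rates for every $\tau$. Therefore, if $F\le0$ at any other point, $F$ has an interior minimizer $(\beta,w)\ne(\alpha,v)$.

*Step 2: there is no such critical point.* Freeze this $(\beta,w)$, and use (5) to view $\nabla_{\beta,w}F$ as a function of $(\alpha,\varphi)\in\Omega$. It vanishes at two distinct points with $\varphi>0$: the given one and $(\beta,\beta(1-\beta)(1-e^{-w}))$.

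Use $(P_0,P_1)$ as coordinates, and let
$$\partial=P_0(1-P_0)\partial_{P_0}-P_1(1-P_1)\partial_{P_1}.$$
Then $\partial\omega=0$, so $\partial F$ is affine in $(\alpha,\varphi)$. From $e^{-w}=P_0+P_1-1$ we get $\partial w=P_0-P_1$. Using $dh/dw=(e^{-w}-h)/(1-e^{-w})$,
$$-P_0\,\partial G_0=P_1\,\partial G_1=\frac{(1-P_0)(1-P_1)}{1-e^{-w}}\,(1+e^{-w}-2h)>0,$$
since $1+e^{-w}-2h=2(\sinh w-w)/(e^w-1)$.

So the zero set of $\partial F$ is a line. It contains our two points and the point $O=(P_1/(P_0+P_1),0)$, which does not lie between them. By (5), $\partial_wF$ is concave on $\Omega$. It is positive at $O$ and zero at the farther of the two points. It is therefore positive at the nearer one, a contradiction. ∎

### B. Three lemmas

Put $H=2/f$, $\rho(\theta)=Jd(\theta)-1$ and $\rho_*=\rho(1/f)=J\Delta$. *Step $n$* runs from $t_n$ to $t_{n+1}$. Its information is $\hat I_n=I_{X_n}(\tau_{n+1})$, and its loss is $\hat\ell_n=\ell_{X_n}(\tau_{n+1})$. It is *short* if $\tau_{n+1}\le H$. The switching probabilities have order $\min\{\tau,1\}$, and
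$$I_x(\tau)\le\sum_yp^0_{xy}(\tau)\Big|\log\frac{p^0_{xy}(\tau)}{p^\infty_{xy}(\tau)}\Big|\le C\min\{\tau,1\}.\tag{6}$$

In Lemmas 1 and 2, $\sigma$ is a stopping time from which all steps follow the post-change kernel, and $Z_n=\sum_{i=\sigma+1}^n\log L_i$. Both lemmas also hold conditionally on the past at $\sigma$.

**Lemma 1.** *Let $\eta\ge\sigma$ be a stopping time with $\mathbb E[t_\eta-t_\sigma]<\infty$. With sums over $\sigma\le n<\eta$:*

*(a) $\mathbb E Z_\eta=\mathbb E\sum\hat I_n$.*

*(b) $\big|J\,\mathbb E[t_\eta-t_\sigma]-\mathbb E\sum(\hat I_n+\hat\ell_n)\big|\le C$.*

*(c) Let $\theta\ge1/f$, let $a$ be the expected number of steps of period $\theta$, and suppose the other steps have expected total duration at most $K$. Then*
$$\Big|\mathbb E\sum\hat I_n-aI(\theta)\Big|+\Big|\mathbb E\sum\hat\ell_n\mathbf 1\{\tau_{n+1}=\theta\}-\rho(\theta)\,aI(\theta)\Big|\le C(1+K).$$

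*Proof.* Part (a) follows by conditioning each term, with absolute summability given by (6).

If $g$ has $\pi^0$-mean zero, then $\sum_yp^0_{xy}(\tau)g(y)=e^{-\Lambda^0\tau}g(x)$. A step switches state with probability at most $C\tau_{n+1}$, so the same argument gives
$$\mathbb E\sum(1-e^{-\Lambda^0\tau_{n+1}})g(X_n)=\mathbb E[g(X_\sigma)-g(X_\eta)].$$
Taking $g(x)=(J_x-J)/\Lambda^0$ and using (2) proves (b).

Taking $g(x)=x-\pi_1^0$ gives
$$\Big|\mathbb E\sum(X_n-\pi_1^0)\mathbf 1\{\tau_{n+1}=\theta\}\Big|\le\frac{1+\Lambda^0K}{1-e^{-\Lambda^0/f}}.$$
The functions $x\mapsto I_x(\theta)$ and $x\mapsto\ell_x(\theta)$ have $\pi^0$-means $I(\theta)$ and $\rho(\theta)I(\theta)$. By (2) and (6), each differs between the two states by at most $C$. The other steps carry information at most $CK$. This proves (c). ∎

**Lemma 2.** *For every sampling rule, $\mathbb E\sum_{n\ge\sigma}\tau_{n+1}\mathbf 1\{\tau_{n+1}\le H\}e^{-Z_n/2}\le C$.*

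*Proof.* It suffices to find $g:\{0,1\}\to[1,2]$ such that, for all $x$ and $\tau$,
$$\sum_y\sqrt{p^0_{xy}(\tau)p^\infty_{xy}(\tau)}\;g(y)\le g(x)-c\tau\mathbf 1\{\tau\le H\}.\tag{7}$$
The claim then follows by summing the conditional decrements of $e^{-Z_n/2}g(X_n)$. Consider
$$q_x(\tau)=\frac{p^0_{x,1-x}(\tau)}{p^\infty_{x,1-x}(\tau)}=\frac{\pi^0_{1-x}}{\pi^\infty_{1-x}}\cdot\frac{1-e^{-\Lambda^0\tau}}{1-e^{-\Lambda^\infty\tau}},$$
and note that $\sum_y\sqrt{p^0_{xy}p^\infty_{xy}}\le1-\frac12p^\infty_{x,1-x}(\sqrt{q_x}-1)^2$.

If $\pi^0=\pi^\infty$, then $\Lambda^0\ne\Lambda^\infty$. Both $q_x$ are bounded away from 1 on $(0,H]$, so $g\equiv1$ works.

Otherwise, observe that the second factor of $q_x$ stays weakly on one side of 1 for all $\tau$. For some state $x_*$, the first factor is strictly on that side. Thus $q_{x_*}$ is bounded away from 1 on $(0,\infty)$. Take $g(x_*)=1$ and $g(1-x_*)=1+\zeta$. At $x_*$, the left side of (7) is at most $1-(c-C\zeta)\min\{\tau,1\}$. At the other state, it is at most $1+\zeta-c\zeta\min\{\tau,1\}$. A small $\zeta>0$ gives (7). ∎

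We now randomize the change time. Consider any agent with $0<m=\mathbb E_\infty[t_N]<\infty$. Since $\mathbb P_\nu(t_N>\nu)=\mathbb P_\infty(t_N>\nu)$,
$$d\mathbb Q=m^{-1}\mathbf 1\{t_N>\nu\}\,d\mathbb P_\nu\,d\nu$$
is a probability measure on change times and outcomes. Adjoin $\nu$ to the filtration and set $\sigma=n_\nu+1\le N$. The event $\{t_N>\nu\}$ is decided before index $\sigma$. Hence, under $\mathbb Q$, all steps from $\sigma$ on follow the post-change kernel.

Let $R_n=\int_0^{t_n}(d\mathbb P_\nu/d\mathbb P_\infty)|_{\mathcal F_n}\,d\nu$. Then $R_0=0$ and
$$R_{n+1}=R_nL_{n+1}+\xi_{n+1},\qquad\tau_{n+1}/M\le\xi_{n+1}\le M\tau_{n+1}.\tag{8}$$
Indeed, with $\tau=\tau_{n+1}$, the term $\xi_{n+1}$ is the integral over $s\in(0,\tau)$ of
$$[p^\infty(s)p^0(\tau-s)]_{X_nX_{n+1}}\big/p^\infty_{X_nX_{n+1}}(\tau),$$
which lies in $[1/M,M]$ by the Chapman–Kolmogorov equation.

For $\mathcal F_n$-measurable $Y_n\ge0$, Tonelli's theorem gives
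$$\begin{aligned}\mathbb E_{\mathbb Q}[Y_n;\,\sigma\le n\le N]&=m^{-1}\mathbb E_\infty[R_nY_n;\,n\le N],\\
\mathbb E_{\mathbb Q}[Y_n;\,\sigma=n]&=m^{-1}\mathbb E_\infty[\xi_nY_n;\,n\le N].\end{aligned}\tag{9}$$
In particular, $\mathbb E_\infty R_N\le m$ and $\mathbb E_{\mathbb Q}[1/R_N;\,N<\infty]\le1/m$.

Write $\langle Y\rangle=m^{-1}\mathbb E_\infty\sum_{n<N}\tau_{n+1}Y_n$ for the pre-change time average. Inside the brackets, $\tau$ stands for $\tau_{n+1}$. Then $\langle1\rangle=1$, the budget in (1) reads $\langle1/\tau\rangle\le f$, and
$$\mathbb E_{\mathbb Q}\sum_{\sigma\le n<N}\tau_{n+1}Y_n=\langle RY\rangle.\tag{10}$$

**Lemma 3.** *For every $B>0$, $\langle\mathbf 1\{\tau\le H,\ R\ge B\}\rangle\le C/B$.*

*Proof.* Start $Z$ at the first index $n\ge\sigma$ with $R_n\ge B$. From then on, $R_n\ge Be^{Z_n}$ by (8), so $R_n<2B$ implies $e^{-Z_n/2}>2^{-1/2}$. Lemma 2 and (10) give
$$B\,\langle\mathbf 1\{\tau\le H,\ B\le R<2B\}\rangle\le C.$$
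Apply this to $B,2B,4B,\dots$ and sum. ∎

### C. The lower bound

*Proof of Proposition 3.* Let $D$ be the agent's delay under Pollak's criterion, which we may assume finite. Then $\mathbb E_{\mathbb Q}[t_N-\nu]\le D$. Integrating over $\nu$ within each step gives $\mathbb E_{\mathbb Q}[t_\sigma-\nu]=\langle\tau\rangle/2$. Define the waste and the head start by
$$W=\frac J2\langle\tau\rangle+\mathbb E_{\mathbb Q}\sum_{\sigma\le n<N}\hat\ell_n<\infty,\qquad A=\mathbb E_{\mathbb Q}\log^+R_\sigma.$$

*Step 1: the head start is small.* By (8) and (9),
$$A\le C+M\langle\log(1+R)\rangle+M\langle\log(1+\tau)\rangle.$$
Short steps contribute at most $C$, by Lemma 3. Proposition 1 and (10) give $\langle R\mathbf 1\{\tau>H\}\rangle\le CW$, and also $\langle\tau\rangle\le CW$. Jensen's inequality now yields
$$A\le C\log(2+W),\qquad\text{and }A\le C\text{ if all steps are short.}\tag{11}$$

*Step 2: each level of evidence must be reached.* By (8), for $n\ge\sigma$,
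$$\log R_{n+1}-\log R_n\le\log L_{n+1}+M^2\tau_{n+1}/R_n.$$
By (10), the last terms have expected sum at most $M^2$ up to the alarm.

Let $\eta$ be a stopping time with $\sigma\le\eta\le N$ and $\mathbb E_{\mathbb Q}[1/R_\eta]\le2/B$. Since $\log R_\eta\ge\log B-B/R_\eta$, Lemma 1(a) gives
$$\mathbb E_{\mathbb Q}\sum_{\sigma\le n<\eta}\hat I_n\ge\log B-A-C.\tag{12}$$
For $0<B\le\gamma$, this applies to
$$\eta_B=\min\{n\ge\sigma:R_n\ge B\text{ or }n=N\},$$
because $1/R_{\eta_B}\le1/B+1/R_N$. It also applies to $\eta=N$ with $B=\gamma$. In that case Lemma 1(b) and (11) give
$$JD\ge\log\gamma+W-A-C\ge\log\gamma+W/2-C.\tag{13}$$

This settles $k=\infty$. For finite $k$, use the notation (3). As $\Phi_k\le2z$, (13) also settles the cases where $z$ is bounded or $W>4\rho_*z$. So assume that $W\le4\rho_*z$, and that $z$ exceeds a large constant independent of $k$. Then $A\le C\log z$, and we must prove $W-A\ge\rho_*\Phi_k-C$.

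Enlarge the set of periods, if necessary, to $\theta_1>\dots>\theta_k$, and put $\theta_{k+1}=0$. The budget forces $\epsilon=f-1/\theta_1\in[0,f)$. We have
$$A\le C+C\log(1+\epsilon z),\qquad\rho(\theta_1)\ge\rho_*+c\epsilon.\tag{14}$$
For the first bound, either $\theta_1\le H$ and $A\le C$, or $\epsilon>f/2$ and $A\le C\log z$ suffices. The second follows from Proposition 2 and $\epsilon\le f^2\min\{\theta_1-1/f,\,1/f\}$.

Let $W_j$ be the expected loss in steps $\sigma\le n<N$ of period $\theta_j$. Let $\phi_j=\langle\mathbf 1\{\tau\le\theta_j\}\rangle$, so that $\phi_j\le f\theta_j$. Since $R_n<B$ for $\sigma\le n<\eta_B$, (10) gives
$$\mathbb E_{\mathbb Q}\sum_{\sigma\le n<\eta_B}\tau_{n+1}\mathbf 1\{\tau_{n+1}\le\theta_j\}\le B\phi_j.\tag{15}$$

*Step 3: the periods form a tower.* Let $k\ge2$. We show by downward induction that $\theta_j\le z_j^{-1/3}$ for $2\le j\le k+1$. This is trivial for $j=k+1$.

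Assume it for $j+1$, and take $B=z_{j+1}^{1/3}$, so that $B\phi_{j+1}\le f$. By (6) and (15), periods at most $\theta_{j+1}$ supply expected information at most $C$ before $\eta_B$. By (12), periods at least $\theta_j$ must supply at least
$$z_j/3-A-C\ge z_j/4,$$
where we used $z_j\ge e^z$. On those steps, $\hat\ell_n\ge c\min\{\theta_j,1\}^r\hat I_n$. Hence
$$\min\{\theta_j,1\}^r\le CW/z_j\le Cz/z_j\le z_j^{-2/3}.$$
As $r\le2$, the induction is complete.

For $j=2$ we need a sharper bound. Steps of period $\theta_1\ge1/f$ supply information at most $CW\le Cz$. Those of period $\theta_2$ therefore supply at least $e^z/5$, which gives
$$\theta_2\le C(W_2e^{-z})^{1/r}.\tag{16}$$

*Step 4: the cost of the longest period.* We have $\theta_2\le e^{-z/3}\le\theta_1/2$. Thus
$$f\ge\frac{1-\phi_2}{\theta_1}+\frac{\phi_2}{\theta_2}\ge\frac1{\theta_1}+\frac{\phi_2}{2\theta_2},$$
that is, $\phi_2\le2\epsilon\theta_2$. Choose
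$$B=\Big(\frac{e^z}{1+W_2}\Big)^{1/r}\frac{z}{1+\epsilon z}\le ze^z\le z_3\le\gamma.$$
By (16), $B\phi_2\le C$. By (15), Lemma 1(c) applies to $\eta_B$ with $\theta=\theta_1$ and $K\le C$. Together with (12) and (14), it gives $W_1\ge\rho(\theta_1)\Gamma-C$, where
$$\Gamma=z/r+\log z-\log(1+W_2)-C\log(1+\epsilon z)-C.$$
Since $W_2\le Cz$ and $\epsilon<f$, we have $\Gamma\ge z/3$. Using (14) again, and $W\ge W_1+W_2$,
$$\begin{aligned}W-A\ge{}&\rho_*(z/r+\log z)-C\\&+\big[W_2-\rho_*\log(1+W_2)\big]+\big[c\epsilon z-C\log(1+\epsilon z)\big].\end{aligned}$$
Both brackets are bounded below by constants. This proves the claim for $k\ge2$.

For $k=1$, apply Lemma 1(c) with $\eta=N$ and $K=0$, and use (12) with $B=\gamma$. This gives $W_1\ge\rho(\theta_1)\Gamma-C$ with $\Gamma=z-C\log(1+\epsilon z)-C$. The same last estimate yields $W-A\ge\rho_*z-C$. ∎

### D. The upper bound

*Proof of Proposition 4.* First let $2\le k<\infty$ and $z\ge z_*$, and use (4). For large $z_*$, the periods and thresholds are correctly ordered, $\theta_1\in[1/f,H]$, and $s_{j+1}\le3z_j$ for $2\le j\le k$. For the analysis, continue with period $\theta_k$ after the alarm, so that every step is short.

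*Delay.* The first measurement after the change comes within time $H$. Condition on the past at its index $\sigma$, and assume there has been no alarm. For $0<s\le b$, let $\eta(s)=\min\{n\ge\sigma:S_n\ge s\}$.

By Lemma 2, the expected time for $Z$ to rise by 1 is at most $C$. Since $S_n\ge Z_n$, iterating gives $\mathbb E[t_{\eta(s)}-t_\sigma]\le C(1+s)$. If $Z$ is restarted at $\eta(s)$, then $S_n<s$ implies $Z_n<0$. By Lemma 2, the expected time spent below $s$ after $\eta(s)$ is at most $C$. Finally, $Z_{\eta(s)}\le s+\log M$ for the original $Z$. By Lemma 1(a), this also bounds the expected information collected before $\eta(s)$.

All steps before $\eta(s_2)$ have period $\theta_1$. Lemma 1(c) and the bound on later visits show that the expected loss at this period is at most
$$\rho(\theta_1)s_2+C\le\rho_*s_2+C,$$
since $\rho(\theta_1)\le\rho_*+C/z$. By Proposition 1, the expected loss at the other periods is at most
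$$C\sum_{j=2}^k\theta_j^r(1+s_{j+1})\le C\Big(1+\sum_{j=3}^kz_j^{-1}\Big)\le C.$$
Lemma 1(b) now gives $J\,\overline{\mathbb E}[t_N]\le b+\rho_*s_2+C$. As $s_2=\Phi_k(\gamma)$, this is the claimed bound.

*False alarms.* The delay bound is uniform in the starting values of $S$ and $X$, and every period is at least $\theta_k$. So for some finite $n_0$, post-change dynamics produce an alarm within $n_0$ steps with probability at least $1/2$, from any start. Under $\mathbb P_\infty$ this probability is at least $M^{-n_0}/2$. Hence $m=\mathbb E_\infty[t_N]<\infty$.

Suppose $n\le N$ and $S_n>0$, and let $i<n$ be the last index with $S_i=0$. Then $\tau_{i+1}=\theta_1\ge1/f$, so $R_{i+1}\ge L_{i+1}/(M^2f)$ by (8). It follows that $R_n\ge e^{S_n}/(M^2f)$. Therefore
$$m\ge\mathbb E_\infty R_N\ge e^b/(M^2f)\ge\gamma.$$

*Frequency.* The same comparison and Lemma 3 give
$$\langle\mathbf 1\{S\ge s\}\rangle\le C_1e^{-s}\qquad(s>0),\tag{17}$$
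where $C_1$ depends only on the rates and $f$, and not on the ladder. Since $z_{j+1}\ge2z_j$,
$$\langle1/\tau\rangle\le\frac1{\theta_1}+C_1\sum_{j=2}^k\frac{e^{-s_j}}{\theta_j}=f-\frac{2C_1}z+C_1\Big(\frac1z+\sum_{j=3}^k\frac1{z_j}\Big)\le f.$$

*Remaining cases.* For $k=1$, the same arguments with $\theta_1=1/f$ and $s_2=b$ give admissibility and $J\,\overline{\mathbb E}[t_N]\le(1+\rho_*)b+C$.

Now suppose $k=\infty$, or $k\ge2$ with $\log^{(k)}\gamma<z_*$. If $\log^{(2)}\gamma<z_*$, then $\gamma$ is bounded and the one-period ladder suffices. Otherwise, use the largest $k'\ge2$ with $\log^{(k')}\gamma\ge z_*$. Then $k'<k$ and $\log^{(k')}\gamma<e^{z_*}$, so that ladder has delay at most $d(0)\log\gamma+C$. ∎

*Proof of Theorem 1.* The first statement combines Propositions 3 and 4. For the second, $k=\max\{2,\log^*\gamma\}$ gives $\Phi_k\le2$, which suffices once $K$ is large. Conversely, $\mathcal D_k\le\mathcal D_\infty+K$ forces $\log^{(k)}\gamma\le C(1+K)$. Hence $\log^*\gamma\le k+\log^*(C(1+K))$. ∎
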